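# Ask Many, Keep Few: The Price of Universal Features for Bayes-Optimal Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated feature engineering aims at one feature set that serves every downstream learner. We determine, up to logarithmic factors, how large such a set must be when the data distribution is known and each learner is Bayes-optimal for its own loss. A randomized selector keeps $m$ features from an arbitrary finite pool. Each learner compares them with the $k$ features that are best for it. For normalized losses that depend on the label through $d$ bounded statistics, with $d$ fixed, the minimax expected regret is $\tilde\Theta((k/m)^{1+1/d})$. This includes classification with $d+1$ classes. For regression on $[0,1]$ under all 1-Lipschitz losses, it is $\tilde\Theta(k/m)$. Neither rate depends on the size of the pool or on the dependence between features. Greedy or exhaustive selection by any single loss, including least squares, has worst-case regret $\Omega(\sqrt{k/m})$ already for binary labels. The upper bounds rest on martingale inequalities showing that a typical increment is almost dominated, in convex order, by the remainder of the martingale.

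## 1. Introduction

Features are usually engineered before anyone knows how they will be used. Leng, Ghosh and Motani [14] capture this with *Universality Regret*: the loss a downstream learner suffers from using the selector's features in place of its own best ones. They argue that greedy least-squares selection keeps it small. Their bound contains a mismatch term between selector and learner that need not vanish with unlimited data. So the underlying questions remain. Do universal feature sets exist, how large must they be, and does greedy selection find small ones?

We answer these questions at the population level, for learners tuned to Bayes optimality that differ in their losses. The best general bound we know of comes from the energy-increment argument behind multicalibration and correlation rounding [9, 15]. It gives regret $\varepsilon$ with $O(k/\varepsilon^2)$ features. We prove three results.

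1. **The price of universality.** For a fixed label dimension $d$, a randomized selector needs $\tilde\Theta(k\,\varepsilon^{-d/(d+1)})$ features in the worst case to give every task expected regret at most $\varepsilon$.
2. **Polling for regression.** For Lipschitz losses on $[0,1]$ the answer is $\tilde\Theta(k/\varepsilon)$. To reach this rate on average over a population of tasks, it suffices to sample tasks and keep the favorite features of each.
3. **One objective is not enough.** Greedy or exhaustive optimization of any single loss can need $\Omega(k/\varepsilon^2)$ features for binary labels, where $O(k/\sqrt\varepsilon)$ suffice.

**Related Work.** Appendix A discusses earlier results and the origin of the tools we use.

## 2. Theoretical Limits of Universal Selection

### 2.1. Universality Regret under a Feature Budget

Let $(X_g)_{g\in\mathcal G}$ be a finite pool of arbitrary random variables, jointly distributed with a label $Y$ in the Euclidean unit ball of $\mathbb R^d$. For $S\subseteq\mathcal G$, put $M_S=\mathbb E[Y\mid X_S]$.

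**Definition 1 (Tasks and Values)** *A task consists of an action set and a loss $\ell(a,y)=\alpha(a)+\langle u(a),y\rangle+\beta(y)$ with $|u(a)|\le1$ and finite Bayes risk. Its Bayes risk given $X_S$ is $\mathbb E\beta(Y)-V_\varphi(S)$, where*
$$V_\varphi(S)=\mathbb E\,\varphi(M_S),\qquad \varphi(p)=\sup_a\{-\alpha(a)-\langle u(a),p\rangle\}.$$

We identify tasks with convex 1-Lipschitz functions $\varphi$. By Jensen's inequality, $V_\varphi$ is nondecreasing in $S$. Up to scaling, the definition covers squared loss and every bounded loss on $d+1$ classes.

We also consider *Lipschitz regression*. There $Y\in[0,1]$, a task is any loss that is 1-Lipschitz in $y$, and its value is minus its Bayes risk.

**Definition 2 (Deficiency and Universality Regret)** *For feature sets $S,T$, let*
$$\operatorname{def}(T,S)=\sup_\varphi\,[V_\varphi(S)-V_\varphi(T)],\qquad \operatorname{Reg}_\varphi(T)=\max_{|S|\le k}\,[V_\varphi(S)-V_\varphi(T)]_+ .$$
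*The minimax regret is*
$$U_d(m,k)=\sup_{\text{pools and laws}}\ \inf_{T}\ \sup_\varphi\ \mathbb E\operatorname{Reg}_\varphi(T),$$
*where $T$ ranges over random sets of at most $m$ features, drawn independently of $(X,Y)$. Define $U_{\rm Lip}(m,k)$ in the same way for Lipschitz regression.*

An upper bound on $U_d$ controls the average regret under every distribution $\mathcal D$ of tasks, with a selector that does not know $\mathcal D$. Throughout, $\kappa=m/k\ge2$. The constants $c,C$ are absolute, and $c_d,C_d$ depend only on $d$.

### 2.2. Optimal Rates

**Theorem 3 (The Price of Universality)** *For every $d\ge1$,*
$$c_d\,\kappa^{-(1+1/d)}\le U_d(m,k)\le C_d\left(\frac{\log^3\kappa}{\kappa}\right)^{1+1/d}.$$
*The lower bound holds already for classification with $d+1$ classes. For $d=1$, a deterministic set achieves regret $C\kappa^{-2}$ on all tasks.*

The next result has explicit dependence on the dimension.

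**Theorem 4 (Polling)** *Let $S_0,\dots,S_{2n}$ be i.i.d. random subsets of $\mathcal G$, independent of $(X,Y)$. Put $\tau=\max\{1,\operatorname{tr}(\operatorname{Cov}(Y)^{1/2})\}\le\sqrt d$. Then*
$$\mathbb E\operatorname{def}(S_1\cup\dots\cup S_{2n},\,S_0)\le \frac{C\tau\log(2nd)}{n}.$$

**Theorem 5 (Lipschitz Regression)** *We have*
$$\frac{c}{\kappa\log\kappa}\le U_{\rm Lip}(m,k)\le\frac{C\log^2\kappa}{\kappa}.$$
*For any task distribution $\mathcal D$, the union of the best $k$-sets of $\lfloor\kappa\rfloor$ independent tasks satisfies the same upper bound in expectation on a fresh task from $\mathcal D$.*

**Corollary 6 (One Set for All Tasks)** *Let $\varepsilon\le1/2$ and $|\mathcal G|\ge2$. Some deterministic $T$ has $\operatorname{Reg}_\varphi(T)\le\varepsilon$ for all tasks simultaneously, and*
$$|T|\le C_d\,k\big(k\log|\mathcal G|+\log\tfrac1\varepsilon\big)\,\varepsilon^{-d/(d+1)}\log^2\tfrac1\varepsilon .$$
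*For Lipschitz regression, $|T|\le Ck^2\log|\mathcal G|\cdot\varepsilon^{-1}\log^2(1/\varepsilon)$ suffices.*

### 2.3. Selectors with a Single Objective

**Theorem 7 (The Square-Root Barrier)**

*(a) Adding, $\lfloor\kappa\rfloor$ times, the $k$ features that most reduce the Bayes squared loss gives regret at most $\lfloor\kappa\rfloor^{-1/2}$ on every task.*

*(b) Let $\varphi_0$ be continuous, convex and not affine on $[0,1]$. For all $k$ and $m\ge2k$, there are a problem with $Y\in\{0,1\}$ and a two-action task on which each of the following has regret at least $c(\varphi_0)\kappa^{-1/2}$: the best $m$-set for $\varphi_0$, and greedy selection for $\varphi_0$ adding one or $k$ features at a time.*

**Remark 8 (Diversity versus Complexity)** *For $k=1$, the regression function in (b) is linear in orthogonal features. Orthogonal Least Squares, the scoring rule of [14], therefore makes the same choices as an unrestricted squared-loss selector. In this example a more expressive selector does not help. Using several objectives improves $\kappa^{-1/2}$ to $\kappa^{-2}$.*

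## 3. Balanced Polling: Methods

The selector behind Theorem 3 works in rounds. Fix $n$, a large constant $K=K_d$, and $\varepsilon_n=C_d(\log^2n/n)^{1+1/d}$. Given a current set $B$, say that $T\supseteq B$ *serves* $S$ if
$$V_\varphi(S)-V_\varphi(T)\le K\,[V_\varphi(T)-V_\varphi(B)]+\varepsilon_n\quad\text{for every }\varphi. \tag{1}$$

**Algorithm Summary:**

1. **Initialization:** Set $B=\emptyset$.
2. **Balancing:** Choose a distribution over sets $T\supseteq B$ with $|T\setminus B|\le2nk$ under which every $S$ with $|S|\le k$ is served with probability at least $1/2$.
3. **Update:** Draw $T$ from this distribution and set $B=T$.
4. **Stopping:** Return $B$ after $R=O_d(\log n)$ rounds.

The main work is to show that Step 2 is feasible. Reveal randomly polled feature sets one at a time, so that the posterior mean is a martingale. Most of a typical step is dominated by what the *later* sets reveal, even when the set causing that step is removed. The exceptional part has mass $\tilde O(1/n)$.

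After a spatial shift of size $\tilde O(n^{-1/d})$, the gain of that exceptional part is bounded by a constant multiple of the gain of *earlier* steps. The product of the mass and the shift gives the exponent $1+1/d$. Appendix B gives the details.

## 4. Scope of the Results

The results concern the information in a feature set. They give no bound on sample size or running time.

Some assumption on the downstream models is necessary. Suppose $X_g=(g,Y)$ and learner $g$ can read only inputs tagged $g$. Then any small set fails most learners. We assume Bayes optimality on $T$. The competing learner on $S$ may use any model class, since that can only lower its value.

The exact logarithmic factors remain open, except for $d=1$. We also do not know whether the factor $k\log|\mathcal G|$ in Corollary 6 is needed for $d\ge2$ or for Lipschitz regression.

## References

[1] S. Aaronson. The complexity of agreement. *STOC*, 2005.

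[2] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 74, 2008.

[3] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.*, 24, 1953.

[4] A. Das and D. Kempe. Submodular meets spectral. *ICML*, 2011.

[5] B. Davis. On the integrability of the martingale square function. *Israel J. Math.*, 8, 1970.

[6] R. de Heide. Statistical reduction before the target is known: two boundary results. arXiv:2609.05286, 2026.

[7] J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 12, 2011.

[8] P. Gopalan, A. T. Kalai, O. Reingold, V. Sharan, and U. Wieder. Omnipredictors. *ITCS*, 2022.

[9] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*, 2018.

[10] L. Hu, A. Jayant, P. Li, P. Okoroafor, and A. Shetty. Communication complexity of universal features. arXiv:2610.27402, 2026.

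[11] R. Kleinberg, R. Paes Leme, J. Schneider, and Y. Teng. U-calibration: forecasting for an unknown agent. *COLT*, 2023.

[12] G. Koshevoy and K. Mosler. Lift zonoids, random convex hulls and the variability of random vectors. *Bernoulli*, 4, 1998.

[13] L. Le Cam. Sufficiency and approximate sufficiency. *Ann. Math. Statist.*, 35, 1964.

[14] Y. Leng, R. Ghosh, and M. Motani. Be greedy, stay linear: universally robust feature engineering.

[15] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[16] M. Schervish. A general method for comparing probability assessors. *Ann. Statist.*, 17, 1989.

## Appendix A. Related Work

**Greedy Selection.** Definition 2 adapts the regret of [14]. That paper varies the model class and selects one feature. We vary the loss and allow a budget. Das and Kempe [4] compare forward regression with the best $k$ features for squared loss, in terms of a submodularity ratio. We impose no such condition.

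**Energy Increments.** A bounded martingale has bounded total squared increments in expectation. This principle and its entropy version underlie agreement protocols [1], correlation rounding [15], multicalibration [9] and omniprediction [8]. Theorem 7(a) is this standard argument. It bounds how far a new feature moves the posterior. Our improvement comes from showing that other features can substitute for most of that movement.

**Comparison of Experiments.** Comparison across all decision problems is due to Blackwell [3]. For finitely many classes, $\operatorname{def}$ is a fixed-prior form of Le Cam's deficiency [13], up to a factor depending on $d$. De Heide [6] studies exact preservation of all Bayes risks. Hu et al. [10] study short representations from which every function in a class can be predicted, with bounds that depend on the complexity of the class. Our benchmark is a fixed label, with no complexity bound on the pool.

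**Tools.** The case $d=1$ uses the classical decomposition into threshold tasks [11, 16], which does not extend to higher dimensions. We also use zonoids [12], barycentric spanners [2], and the trace potential of full-matrix AdaGrad [7].

## Appendix B. Extended Methodology and Theoretical Details

Quantizing the features finely changes every $M_S$ by arbitrarily little in $L^1$. We may therefore assume that they take finitely many values. By mollification, it suffices to prove inequalities for smooth $\varphi$. Write
$$D(x,v)=\varphi(x+v)-\varphi(x)-\langle\nabla\varphi(x),v\rangle,\qquad J(x,v)=\varphi(x+v)+\varphi(x-v)-2\varphi(x).$$
As functions of $v$, both are nonnegative, convex and 2-Lipschitz, and vanish at $0$. Moreover, $J$ is 4-Lipschitz in $x$, and $J(x,v)=D(x,v)+D(x,-v)$.

### B.1. Three Facts from Convexity

**Lemma 9**

*(a) Let $\mathbb EW=0$, and let $\psi\ge\psi(0)=0$ be convex and 2-Lipschitz. If $\eta\ge0$ and $\langle u,v\rangle\le\frac12\mathbb E|\langle u,W\rangle|+\eta$ for all unit $u$, then $\psi(v)\le\mathbb E\psi(W)+2\eta$.*

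*(b) If $L\subseteq L'$ are origin-symmetric convex bodies and $L'\not\subseteq2L$, then $\operatorname{vol}L'\ge(1+4^{-d})\operatorname{vol}L$.*

*(c) Every compact set in $\mathbb R^d$ contains at most $d$ points of which all its points are linear combinations with coefficients in $[-1,1]$.*

**Proof** (a) The convex set $\{\mathbb E[\theta W]:0\le\theta\le1\}$, with $\theta$ random, has support function $\frac12\mathbb E|\langle u,W\rangle|$. So $v$ is within distance $\eta$ of it. On this set, $\psi(\mathbb E[\theta W])\le\mathbb E[\theta\psi(W)]\le\mathbb E\psi(W)$.

(b) For $x\in L'\setminus2L$, the set $\frac34x+\frac14L$ lies in $L'\setminus L$.

(c) Choose a basis of the span, from within the set, with maximal absolute determinant. Apply Cramer's rule. ■

### B.2. A Martingale Step and Its Future

Let $M_t=\mathbb E[Y\mid\mathcal F_t]$ for a finite filtration $(\mathcal F_t)_{t\le2n}$. Write $\Delta_t=M_t-M_{t-1}$ and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For $t\le r$, define the random seminorm
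$$N_{t,r}(u)=\mathbb E_{t-1}|\langle u,M_r-M_{t-1}\rangle|.$$
It is nondecreasing in $r$ and at most $2|u|$. For any seminorm $N$, put
$$\|v\|_{N,\lambda}=\sup\{\langle u,v\rangle:N(u)+\lambda|u|\le1\}.$$
Apply Lemma 9(c) to the unit ball of $N_{t,t}$ within the span of the possible values of $\Delta_t$. This gives
$$\mathbb E_{t-1}\|\Delta_t\|_{N_{t,t},0}\le d. \tag{S.1}$$

**Lemma 10 (Fixed Dimension)** *Let $0<\lambda\le1/2$.*

*(a) For fixed $r$, the variables $Z_t=\|\Delta_t\|_{N_{t,r},\lambda}$ satisfy $\sum_{t\le r}\mathbb E[Z_t\mathbf 1\{Z_t>1/4\}]\le C_d\log(1/\lambda)$.*

*(b) For fixed $t$, on every outcome, the inequality of norms $N_{t,r}+\lambda|\cdot|\le2(N_{t,r-1}+\lambda|\cdot|)$ fails for at most $C_d\log(1/\lambda)$ values $r>t$.*

**Proof** Part (b) is Lemma 9(b) applied to the nested unit balls, which lie between Euclidean balls of radii $1/3$ and $1/\lambda$.

For (a), let $H(v)=\sqrt{1+|v|^2}$ and define
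$$\Psi_t=\min_{A,z}\Big\{2\mathbb E_tH(A(M_r-z))-H(A(M_t-z))+\lambda\|A\|_F-\log|\det A|\Big\},$$
over invertible $A$ and $z\in\mathbb R^d$. Put $E=\mathbb E_t|A(M_r-z)|+\lambda\|A\|_F$. By Jensen's inequality, the first three terms sum to a number in $[E,2E+2]$. So the minimum is attained and $|\Psi_t|\le C_d\log(1/\lambda)$.

Fix a minimizer $(A,z)$. Comparison with $(A/E,z)$ gives $E\le4+d\log E$, so $E\le C_d$. Hence both $|A(M_t-z)|$ and $\mathbb E_t|A(M_r-M_t)|$ are at most $C_d$.

For a unit vector $e$ and $s>0$, comparison with $((I+see^\top)A,M_t)$ gives
$$\log(1+s)\le C_d+2s\big(N_{t+1,r}(A^\top e)+\lambda|A^\top e|\big).$$
Taking $s$ to be a large constant shows that the bracket is at least $c_d$. Therefore $Z_{t+1}\le C_d|A\Delta_{t+1}|$.

Finally, use the same pair $(A,z)$ at time $t+1$:
$$\Psi_t-\mathbb E_t\Psi_{t+1}\ge\mathbb E_tH(A(M_{t+1}-z))-H(A(M_t-z))\ge c_d\,\mathbb E_t\min\{|A\Delta_{t+1}|^2,|A\Delta_{t+1}|\}.$$
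The last step holds because $\mathbb E_t\Delta_{t+1}=0$, and $H$ is convex and is strongly convex on bounded sets. Summing over $t$ proves (a). ■

**Lemma 11 (Arbitrary Dimension)** *Let $\mathcal F_0$ be trivial. For fixed $r$ and fixed $t$, respectively, each of*
$$\sum_{t\le r}\mathbb E\sup_{|u|\le1}\big[\langle u,\Delta_t\rangle-\tfrac14N_{t,r}(u)\big],\qquad \sum_{r>t}\mathbb E\sup_{|u|\le1}\big[N_{t,r}(u)-2N_{t,r-1}(u)\big]$$
*is at most $C\tau\log(2nd)$.*

**Proof** *1. Quadratic variation.* Let $Q_{t,r}=\sum_{s=t}^r\Delta_s\Delta_s^\top$. Since $\mathbb EQ_{t,r}\preceq\operatorname{Cov}(Y)$, concavity gives $\mathbb E\operatorname{tr}Q_{t,r}^{1/2}\le\tau$.

Davis's inequality [5] states that a real martingale $f$ with $f_0=0$ satisfies $\mathbb E(\sum_s(f_s-f_{s-1})^2)^{1/2}\le C\,\mathbb E\max_s|f_s|$. Apply it conditionally on $\mathcal F_{t-1}$, and integrate Doob's maximal inequality over levels in $[1/n,2]$. For $|u|\le1$ this gives
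$$\mathbb E_{t-1}\langle u,Q_{t,r}^{1/2}u\rangle\le\mathbb E_{t-1}|Q_{t,r}^{1/2}u|\le\Lambda\,(N_{t,r}(u)+1/n), \tag{S.2}$$
where $\Lambda=C\log(2n)\ge1$.

If $Q\succeq\Delta\Delta^\top$, put $b=\operatorname{tr}Q^{1/2}-\operatorname{tr}(Q-\Delta\Delta^\top)^{1/2}$. Concavity gives $b\ge\frac12\langle\Delta,Q^{-1/2}\Delta\rangle$, with the inverse taken on the range of $Q$. By Cauchy–Schwarz,
$$|\langle u,\Delta\rangle|\le\frac{\langle u,Q^{1/2}u\rangle}{8\Lambda}+8\Lambda b. \tag{S.3}$$

*2. The second sum.* Apply (S.3) to $(Q_{t,r},\Delta_r)$, with $b_r=\operatorname{tr}Q_{t,r}^{1/2}-\operatorname{tr}Q_{t,r-1}^{1/2}$. The triangle inequality and (S.2) give
$$N_{t,r}(u)\le N_{t,r-1}(u)+\tfrac18(N_{t,r}(u)+1/n)+8\Lambda\mathbb E_{t-1}b_r.$$
Hence $N_{t,r}(u)-2N_{t,r-1}(u)\le1/n+10\Lambda\mathbb E_{t-1}b_r$. The $b_r$ telescope, so $\sum_r\mathbb Eb_r\le\tau$.

*3. The first sum.* Put $P_t=\mathbb E_{t-1}Q_{t,r}^{1/2}$ and $P'_t=\mathbb E_tQ_{t,r}^{1/2}$, with $P_{r+1}=0$. Operator monotonicity of the square root and $\mathbb E_t\operatorname{tr}Q_{t,r}\le5$ give $P_{t+1}\preceq P'_t\preceq3I$. Let
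$$e_t=\operatorname{tr}\big[P'_t(\log P'_t-\log P_t)-P'_t+P_t\big].$$
Expand in the two eigenbases and use $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$. This gives $e_t\ge\|(P'_t)^{1/2}-P_t^{1/2}\|_F^2$, so
$$\langle u,P'_tu\rangle\le2\langle u,P_tu\rangle+2e_t\qquad(|u|\le1).$$

Apply (S.3) to $(Q_{t,r},\Delta_t)$, with $b'_t=\operatorname{tr}Q_{t,r}^{1/2}-\operatorname{tr}Q_{t+1,r}^{1/2}$. Take $\mathbb E_t$ and use (S.2). For all $|u|\le1$,
$$\langle u,\Delta_t\rangle-\tfrac14N_{t,r}(u)\le1/n+e_t+8\Lambda\mathbb E_tb'_t.$$
Again $\sum_t\mathbb Eb'_t\le\tau$.

The function $F(x)=x(1+\log(3/x))$ is nonnegative, increasing and concave on $[0,3]$. Since $\mathbb E_{t-1}P'_t=P_t$,
$$\mathbb Ee_t=\mathbb E\operatorname{tr}F(P_t)-\mathbb E\operatorname{tr}F(P'_t)\le\mathbb E\operatorname{tr}F(P_t)-\mathbb E\operatorname{tr}F(P_{t+1}).$$
Thus $\sum_t\mathbb Ee_t\le dF(\tau/d)\le\tau(1+\log3d)$. ■

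### B.3. Domination by Earlier Steps

**Lemma 12 (Few Records)** *Let $1/n\le h\le1/4$. Let $\nu_1,\dots,\nu_n$ be measures on $\{v\in\mathbb R^d:|v|\le2\}$, each of mass at most $n$, and put $\nu_{<t}=\sum_{s<t}\nu_s$. For all but $C_d\log^2n$ indices $t$, every even convex 2-Lipschitz $\psi$ with $\psi(0)=0$ satisfies*
$$\int\Big(\psi\big(\tfrac{v}{2d}\big)-4h\Big)_+d\nu_t\le C_d\int(\psi(v)-4h)_+\,d\nu_{<t}+C_dn^{-3}.$$

**Proof** For each power of two $\gamma\in[n^{-3},2n^2]$, put
$$L_{t,\gamma}=\operatorname{conv}\big\{u:\ |u|\le1/h,\ \nu_{<t}(|\langle u,v\rangle|>1)\le\gamma\big\}.$$
These symmetric bodies decrease with $t$ and contain the ball of radius $1/2$. Call $t$ a *record* if $L_{t,\gamma}\not\subseteq2L_{t+1,\gamma}$ for some $\gamma$. By Lemma 9(b), there are at most $C_d\log^2n$ records.

If $t$ is not a record, Carathéodory's theorem gives
$$\nu_t(|\langle u,v\rangle|>2)\le(d+1)\gamma\qquad\text{for all }u\in L_{t,\gamma}.$$

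Fix $s\in[4h,4]$, and let $\gamma$ be the smallest level that is at least $\nu_{<t}(\psi>s)$. The set $\{\psi\le s\}$ contains the ball of radius $2h$, so its polar lies in $L_{t,\gamma}$. Choose points $u_i$ of the polar by Lemma 9(c). If $|\langle u_i,v\rangle|\le2$ for all $i$, then $\psi(v/(2d))\le s$. Consequently,
$$\nu_t\big(\psi(v/(2d))>s\big)\le d(d+1)\gamma\le2d(d+1)\big[\nu_{<t}(\psi>s)+n^{-3}\big].$$
Integrate over $s$, noting that $\psi\le4$ on the support. ■

### B.4. One Round of Polling

**Lemma 13** *Fix $B$ and $n\ge n_0(d)$. If $S_0,\dots,S_{2n}$ are i.i.d. feature sets, then $B\cup S_1\cup\dots\cup S_{2n}$ serves $S_0$ with probability at least $1/2$.*

**Proof** *1. Leaving one set out.* Take $t$ uniform in $\{1,\dots,n\}$ and $r$ independently uniform in $\{n+1,\dots,2n\}$. Let
$$T_t=B\cup\bigcup_{s\le r,\ s\ne t}S_s.$$
Enlarging $T$ preserves (1). By exchangeability, it suffices to show that $T_t$ serves $S_t$ with probability at least $1/2$.

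Condition on $r$ and on the sets. Let $\mathcal F_s$ be generated by the features in $B\cup S_1\cup\dots\cup S_s$. For each $t\le n$, define
$$W_t=M_{T_t}-M_{t-1},\qquad N_t^-(u)=\mathbb E_{t-1}|\langle u,W_t\rangle|,$$
$$G_t=\mathbb ED(M_{t-1},\Delta_t),\qquad \Gamma_t=\mathbb E_{t-1}D(M_{t-1},W_t).$$
Since $\mathbb E_{t-1}W_t=\mathbb E_{t-1}\Delta_t=0$,
$$V_\varphi(S_t)-V_\varphi(T_t)\le G_t-\mathbb E\Gamma_t,\qquad V_\varphi(T_t)-V_\varphi(B)=\sum_{s<t}G_s+\mathbb E\Gamma_t. \tag{S.4}$$

*2. The exceptional mass.* Set $\lambda=n^{-2}$. Let $\mathcal C_t\in\mathcal F_{t-1}$ be the event that the inequality $N_{t,r}+\lambda|\cdot|\le2(N_t^-+\lambda|\cdot|)$ fails. Define
$$w_t=\begin{cases}\max\{1,\,2\|\Delta_t\|_{N_t^-,\lambda}\}&\text{off }\mathcal C_t,\\ \max\{1,\,4d\|\Delta_t\|_{N_{t,t},0}\}&\text{on }\mathcal C_t.\end{cases}$$
Off $\mathcal C_t$ we have $w_t\le\max\{1,4Z_t\}$. So (S.1) gives $\mathbb E_{t-1}w_t\le C_d$ in both cases. Put
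$$\mathcal A_t=\mathcal C_t\cup\{w_t>1\},\qquad \mu_t=\mathbb E[w_t\mathbf 1_{\mathcal A_t}].$$

Swapping $S_t$ and $S_r$ preserves the law of the sets and turns $N_t^-$ into $N_{t,r-1}$. Hence Lemma 10(b) bounds the average of $\mathbb P(\mathcal C_t)$, over $t$, $r$ and the sets, by $C_d\log n/n$. Lemma 10(a) gives the same bound for the average of $\mathbb E[w_t\mathbf 1_{\mathcal A_t\setminus\mathcal C_t}]$. By Markov's inequality, with probability at least $3/4$,
$$\mu_t\le C_d\log n/n. \tag{S.5}$$

*3. Encoding the exceptional gain.* Let $h=(C'_d\log^2n/n)^{1/d}$, with $C'_d$ chosen in Step 4. For large $n$, $1/n\le h\le1/4$. Write $x=M_{t-1}$, $\Delta=\Delta_t$, $w=w_t$ and $\rho(s)=s(1-s)/2$.

Define a measure $\nu_t$ on pairs $(z,v)$ as the expectation of the sum of two random measures:

- On $\mathcal A_t$, put weight $ds/(s^2(1-s))$ at $(x+s\Delta,\rho(s)\Delta)$, for $s\in[1/(2w),1-h]$.
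- On $\mathcal C_t$, put weight $w$ at $(x,2d\Delta/w)$.

This measure does not depend on $\varphi$. It is supported on $|z|\le1$, $|v|\le2$, and its mass is at most $C\mu_t\log n$. We claim that, for every $\varphi$,
$$\int J(z,v)\,d\nu_t\le C_dG_t, \tag{S.6}$$
$$G_t\le C_d\Big[\mathbb E\Gamma_t+\lambda+h\mu_t+\int J\big(z,\tfrac{v}{2d}\big)\,d\nu_t\Big]. \tag{S.7}$$

To prove these, put $g(s)=D(x,s\Delta)$. Then $g(1)=\int_0^1(1-\sigma)g''(\sigma)\,d\sigma$, and
$$J(x+s\Delta,a\Delta)=\int(a-|\sigma-s|)_+\,g''(\sigma)\,d\sigma.$$
When $|\sigma-s|\le\rho(s)$, both $s/\sigma$ and $(1-s)/(1-\sigma)$ lie in $[2/3,2]$. Thus, for $\theta\in\{1,1/(2d)\}$, the kernel
$$\int_{1/(2w)}^{1-h}\frac{(\theta\rho(s)-|\sigma-s|)_+}{s^2(1-s)}\,ds$$
is at most $C(1-\sigma)$ on $[0,1]$ and vanishes elsewhere. For $\sigma\in[1/(2w),1-h]$, it is at least $c_d(1-\sigma)$. To see this, restrict the integral to $|s-\sigma|\le\theta\rho(\sigma)/4$, at least one side of which is in range.

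The upper kernel bound handles the first part of $\nu_t$ in (S.6). On $\mathcal C_t$, Lemma 9(a) with $W=\Delta_t$ gives $J(x,2d\Delta/w)\le2\mathbb E_{t-1}D(x,\Delta_t)$. Together with $\mathbb E_{t-1}w\le C_d$, this handles the second part.

For (S.7), convexity gives $g'(1/(2w))\le2wg(1/w)$, and $g'\le4$. Therefore
$$g(1)\le2wg(1/w)+\int_{1/(2w)}^{1-h}(1-\sigma)g''(\sigma)\,d\sigma+4h. \tag{S.8}$$
Off $\mathcal C_t$, Lemma 9(a) with $W=W_t$ gives $g(1/w)\le\Gamma_t+\lambda$. On $\mathcal C_t$, we have $g(1/w)\le J(x,\Delta/w)$.

Off $\mathcal A_t$ we have $w=1$, so $g(1)\le\Gamma_t+\lambda$. On $\mathcal A_t$, use (S.8) and the lower kernel bound. Taking expectations proves (S.7).

*4. Comparison with the past.* Partition the unit ball into at most $C_dh^{-d}$ cells of diameter at most $h$. For each cell, restrict $\nu_1,\dots,\nu_n$ to $z$ in that cell and apply Lemma 12 to the $v$-marginals. The total number of records is at most $C_dh^{-d}\log^2n$, which is at most $n/4$ when $C'_d$ is large.

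In each cell take $\psi=J(z_0,\cdot)$ for a fixed point $z_0$ of the cell. Then $|J(z,v)-\psi(v)|\le4h$ throughout the cell. If $t$ is a record in no cell, summing over cells gives
$$\int J\big(z,\tfrac{v}{2d}\big)\,d\nu_t\le C_d\sum_{s<t}\int J\,d\nu_s+Ch\mu_t\log n+C_dh^{-d}n^{-3}.$$

With probability at least $1/2$, this inequality and (S.5) both hold. Then (S.6) and (S.7) give, simultaneously for all $\varphi$,
$$G_t\le C_d\Big[\mathbb E\Gamma_t+\sum_{s<t}G_s\Big]+C_d\frac{h\log^2n}{n}.$$
By (S.4), this is (1). ■

## Appendix C. Proofs

**Proof [Theorem 3]**

*1. Upper bound.* Lemma 13 holds for every distribution over sets of size at most $k$. The minimax theorem for finite games therefore makes Step 2 of the algorithm feasible.

Fix $S$ with $|S|\le k$. For each $\varphi$, let $a$ and $a'$ be the values of $V_\varphi(S)-V_\varphi(B)$ before and after a round. Always $a'\le a\le2$. If the round serves $S$, then $a'\le K(a-a')+\varepsilon_n$, so
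$$a'-\varepsilon_n\le\frac K{K+1}(a-\varepsilon_n).$$
The number of rounds serving $S$ stochastically dominates $\mathrm{Bin}(R,1/2)$. For $R\ge C_d\log n$, Hoeffding's inequality gives
$$\mathbb P\big(\operatorname{def}(T,S)>2\varepsilon_n\big)\le e^{-R/8},\qquad |T|\le2nkR. \tag{S.9}$$

Take $R=\lceil C_d\log n\rceil$ and $n$ of order $\kappa/\log\kappa$ with $2nR\le\kappa$. Then $\mathbb E\operatorname{def}(T,S)\le3\varepsilon_n$. Apply this to the best $k$-set of each task. Bounded $\kappa$ is covered by enlarging $C_d$.

*2. The case $d=1$.* On $[-1,1]$, every task is an affine function plus $\int|p-z|\,d\pi(z)$, for a nonnegative measure $\pi$ of mass at most one. So it suffices to treat the tasks $|p-z|$.

The functions $v_S(z)=\mathbb E|M_S-z|$ and $v^*=\max_{|S|\le k}v_S$ are convex and 1-Lipschitz. Cut $[-1,1]$ into $O(n)$ intervals of length at most $1/n$, inside each of which the slope of $v^*$ varies by at most $1/n$.

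At each midpoint choose a maximizing $S$. A supporting line of $v_S$ there also supports $v^*$, so it is within $n^{-2}$ of $v^*$ on the interval. The union $T$ of these sets has $v_T\ge v^*-n^{-2}$. Take $n$ of order $\kappa$.

*3. Lower bound.* Call $k$ features a *block* encoding a finite-valued variable if they are uniform in a cyclic group subject to their sum being that variable. Use independent randomness for different blocks. An incomplete block is then independent of the label, the encoded variables and the other blocks. A set of $m$ features contains at most $\kappa$ complete blocks.

Let $L=\lceil(2\kappa)^{1/d}\rceil$. Draw $Z$ uniformly from $\{1,\dots,L\}^d$ and an independent fair sign $\xi$. Map the point $Z+\xi e_1/4$ into a regular simplex inscribed in the unit ball, by a similarity of ratio $c_d/L$. Let $Y$ be a random vertex of the simplex with this conditional mean.

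For each lattice point $z$, include a block encoding $(Z,\xi\mathbf 1\{Z=z\})$. In lattice coordinates, define
$$\varphi_z(y)=\frac1{3\sqrt d}\max\Big\{|y_1-z_1|,\ 3\sum_{i=1}^d\big(|y_i-z_i|-\tfrac12\big)_+\Big\}.$$
This function is convex and 1-Lipschitz. On each segment $[z'-e_1/4,z'+e_1/4]$ with $z'\ne z$, the second term attains the maximum and is affine. On the segment at $z$, the first term attains it, and the Jensen gap is $1/(12\sqrt d)$.

A set missing block $z$ reveals at most $(Z,\xi\mathbf 1\{Z\ne z\})$ and independent noise. Its value for $\varphi_z$ is therefore at most the value of $Z$. After rescaling, block $z$ exceeds this value by $c_dL^{-d-1}$. Every $m$-set misses at least half of the blocks. Averaging over $z$ proves the lower bound, also for random $T$. ■

**Proof [Theorem 4]**

Use Step 1 of Lemma 13 with $B=\emptyset$. Set
$$\eta=\sup_{|u|\le1}\big[\langle u,\Delta_t\rangle-\tfrac14N_{t,r}(u)\big]+\tfrac14\sup_{|u|\le1}\big[N_{t,r}(u)-2N_t^-(u)\big].$$
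Then $\langle u,\Delta_t\rangle\le\frac12N_t^-(u)+\eta$ for all unit $u$. Lemma 9(a) and (S.4) give $\operatorname{def}(T_t,S_t)\le2\mathbb E\eta$, conditionally on $t$, $r$ and the sets.

Now average over these choices. Lemma 11 bounds the first term of $\eta$ by $C\tau\log(2nd)/n$ on average. It gives the same bound for the second term after swapping $S_t$ and $S_r$. Enlarging $T_t$ to $2n$ polled sets can only decrease the deficiency. ■

**Proof [Theorem 5]**

*1. Upper bound.* Let $n=\lfloor\kappa/2\rfloor$, and let $q\in[n,2n)$ be a power of two. Rounding $Y$ down to a multiple of $1/q$ changes every risk by at most $1/q$. The rounded losses satisfy Definition 1 for the label
$$\bar Y=q^{-1/2}(\mathbf 1\{Y\ge i/q\})_{i=1}^q.$$

Level $j$ of the orthonormal Haar basis has $2^j$ vectors. At most one has nonzero inner product with the step vector $\bar Y$, and that inner product has magnitude at most $2^{-j/2}$. By Cauchy–Schwarz, each level contributes at most one to $\sum_e(\mathbb E\langle e,\bar Y\rangle^2)^{1/2}$, as does the constant vector. This sum bounds $\operatorname{tr}(\operatorname{Cov}(\bar Y)^{1/2})$, so $\tau\le1+\log_2q$.

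Theorem 4 now gives expected deficiency at most $C\log^2\kappa/\kappa$ for every distribution over sets of size at most $k$. Taking the best set of a task drawn from $\mathcal D$ proves the polling claim. The minimax theorem, with payoff $\operatorname{def}(T,S)$, gives the bound on $U_{\rm Lip}$.

*2. Lower bound.* Let $L=\lceil2\kappa\rceil$. Greedy packing gives words $\omega^1,\dots,\omega^L\in\{\pm1\}^q$ at pairwise Hamming distance at least $q/4$, with $q\le C\log L$. Draw independent uniform $Z\in\{1,\dots,L\}$ and $I\in\{1,\dots,q\}$, and set
$$Y=\frac{4I-2+\omega_I^Z}{4q}.$$
Let block $z$ encode $\mathbf 1\{Z=z\}$.

Let $f_z$ equal $1/(4q)$ at the $q$ points used by state $z$, and $-1/(4q)$ at the other $q$ points of the form $(4i-2\pm1)/(4q)$. These points are spaced $1/(2q)$ apart, so $f_z$ extends to a 1-Lipschitz function.

Task $z$ has two actions, with losses $0$ and $3/(16q)-f_z(Y)$. In expectation, the second action gains $1/(16q)$ in state $z$ and loses at least that much in every other state. So block $z$ has value $1/(16qL)$.

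Every $m$-set misses at least $L/2\ge2$ blocks and cannot distinguish their equally likely states. It therefore has value zero on their tasks. Averaging over $z$ gives regret at least $1/(32qL)$. ■

**Proof [Corollary 6]**

There are at most $(|\mathcal G|+1)^k$ competing sets. In (S.9), take $n=\lceil C_d\varepsilon^{-d/(d+1)}\log^2(1/\varepsilon)\rceil$ and $R=\lceil C_d(\log n+k\log|\mathcal G|)\rceil$. A union bound gives the first claim.

For regression, the proof of Theorem 5 and Markov's inequality give a random set of size $Ck\varepsilon^{-1}\log^2(1/\varepsilon)$ that has deficiency at most $\varepsilon$ against each fixed $S$ with probability at least $1/2$. Take the union of $O(k\log|\mathcal G|)$ independent copies and apply the same union bound. ■

**Proof [Theorem 7]**

*(a)* The squared-loss gains sum to at most one. So at some round the current set $B$ satisfies $\mathbb E|M_{B\cup S}-M_B|^2\le1/\lfloor\kappa\rfloor$ for all $|S|\le k$. Monotonicity and the Lipschitz property give
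$$V_\varphi(S)-V_\varphi(T)\le V_\varphi(B\cup S)-V_\varphi(B)\le\lfloor\kappa\rfloor^{-1/2}.$$

*(b)* Choose $[x_1-a,x_1+a]\subset(0,1)$ on which $\varphi_0$ is not affine, and let $\gamma>0$ be its Jensen gap at the midpoint. Convex functions are twice differentiable almost everywhere. So there are $x_0\in(0,x_1-a)$ and $L<\infty$ such that the Jensen gap on $x_0\pm\eta$ is at most $L\eta^2$ for small $\eta$.

Let $Z=0$ with probability $1/2$, and otherwise let $Z$ be uniform on $\{1,\dots,m\}$. With an independent fair sign $\xi$, set
$$\mathbb P(Y=1\mid Z,\xi)=\begin{cases}x_0+\eta\xi,&Z=0,\\ x_1+a\xi,&Z\ne0.\end{cases}$$
The pool contains $m$ decoys $\xi\mathbf 1\{Z=i\}$, for $1\le i\le m$, and one block encoding $\xi\mathbf 1\{Z=0\}$. Append the raw feature $\mathbf 1\{Z=0\}$ to every candidate.

Beyond that raw feature, the gains for $\varphi_0$ are additive. Each decoy contributes $\gamma/(2m)$, and the complete block contributes at most $L\eta^2/2$. Take $\eta=c(\varphi_0)\sqrt{k/m}$ small enough that $k$ decoys gain strictly more than the block. Every listed selector then chooses only decoys.

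The two-action task $\varphi(p)=(p-x_0)_+$ is affine on $[x_1-a,x_1+a]$. Decoys add nothing to the raw feature for this task, while the block adds $\eta/4$. ■
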